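# The Optimal Maximin Share Ratio for Three Agents with Optional Selling Is 9/10

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Feige and Gafni, indivisible goods may be sold at given market prices, and utilities are additive over goods and money. They showed that for three agents, the largest fraction of the maximin share (MMS) that can always be guaranteed lies between $\frac34$ and $\frac{11}{12}$. We show that it is exactly $\frac9{10}$. Our negative example has seven goods, of which only one has a positive price. Variants of it give upper bounds of $\frac{12}{13}$, $\frac{15}{16}$ and $\frac{18}{19}$ for four, five and six agents. We also show that if allocations must satisfy the envy notion SEF1, then for every $n\ge3$ no ratio above $\frac{11}{12}$ can be guaranteed.

## 1 Introduction and Preliminaries

Three heirs divide an estate that includes a house. Two of them would like to sell the house and use the money to even out the other bundles. The third would like to keep it. Each computes her fair share according to her own plan, but only one plan can be carried out. How much of their shares can all three receive?

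Feige and Gafni [6] introduced a model for such questions. They showed that two agents can always receive their full maximin shares, and left a gap between the positive and negative results for three agents. We close this gap by improving both results.

### 1.1 The Fairness Notions

We use the definitions of [6]. There are $n$ agents and a set $M$ of indivisible goods. Agent $i$ has a non-negative additive valuation $v_i$, and good $g$ has a price $p(g)\ge0$. An allocation sells some goods, and gives each agent $i$ a *bundle* consisting of a set $A_i$ of unsold goods and an amount $P_i\ge0$ of money. The sets are disjoint, and the money comes from the sales. The utility of agent $i$ is $v_i(A_i)+P_i$. We write $\bar v_i(g)=\max\{v_i(g),p(g)\}$.

**Definition 1.** $MMS_i$ is the maximum, over all ways of selling goods and forming $n$ bundles, of agent $i$'s utility for the worst bundle. An allocation is *$\rho$-MMS* if every agent $i$ has utility at least $\rho\cdot MMS_i$.

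**Definition 2.** An allocation is *SEF1* if for all agents $i,j$, one of the following holds:

1. $\bar v_i(A_i)+P_i\ge\bar v_i(A_j)+P_j$.
2. $P_j=0$, and $\bar v_i(A_i)+P_i\ge\bar v_i(A_j\setminus\{g\})+p(g)$ for some $g\in A_j$.

The stronger notion *SEFX* has "every" in place of "some".

### 1.2 Our Results

All results are for the additive model above. The first is a family of negative examples.

**Theorem 1.** *For each $n\in\{3,4,5,6\}$ there is an instance with $n$ agents and $2n+1$ goods in which every allocation gives some agent at most $\frac{3n}{3n+1}$ of her MMS. Only one good has a positive price, and $n-1$ of the agents are identical.*

For $n=3$ the ratio is $\frac9{10}$. Without selling, three agents and seven goods always have a full MMS allocation [10]. Our second result shows that no three-agent example is worse.

**Theorem 2.** *Every instance with three agents has a $\frac9{10}$-MMS allocation.*

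Without selling, the optimal ratio for three agents is $\frac{39}{40}$ [10, 11]. Thus the option to sell multiplies the worst-case relative loss by exactly four. Our proofs use no computer search.

Feige and Gafni also combine share guarantees with SEFX. Our last result limits such combinations, however many agents there are.

**Proposition 3.** *For every $n\ge3$ and $\epsilon>0$, there is an instance with $n$ agents in which no SEF1 allocation is $(\frac{11}{12}+\epsilon)$-MMS.*

## 2 Related Work

Table 1 compares our bounds with earlier ones.

| | $n=2$ | $n=3$ | $n=4$ (upper bound) |
|---|---|---|---|
| No selling | $1$ | $\frac{39}{40}$ [10, 11] | $\frac{20}{21}$ [5] |
| With selling, earlier work | $1$ [6] | $[\frac34,\frac{11}{12}]$ [6] | $\frac{20}{21}$ [5] |
| With selling, this paper | | $\frac9{10}$ | $\frac{12}{13}$ |

*Table 1. The fraction of the MMS that can be guaranteed.*

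The MMS is due to Budish [4]. With selling, [6] proves a ratio of $\frac23$ for every $n$. Without selling, and with no envy requirement, the optimal ratio tends to $1$ as $n$ grows [7, 12], with a loss of $\Omega(1/\log n)$ [8]. In contrast, the loss in Proposition 3 does not vanish.

Feige and Norkin [9] show that without selling, two of three agents can get $\frac{11}{12}$-MMS while a designated third agent gets her proportional share. They also show that $\frac{11}{12}$ is best possible for this guarantee. The negative result of [6] embeds their example, with one agent who cares only about money and two for whom money is negligible. By the positive result of [9], examples of that form cannot go below $\frac{11}{12}$. Our example rests instead on a disagreement about whether one good should be sold.

In the mixed model of [3], some goods are divisible for all agents, and the worst-case ratio is no lower than for indivisible goods. In the model of subjective divisibility [2], a fraction of a good may be worthless to some agents, and the optimal ratio for three agents is $\frac23$. Our results place optional selling strictly between the two.

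The proof of Theorem 2 builds on the following earlier ideas.

- One agent forms three bundles, and the other two repartition the union of two of them. This scheme is due to Amanatidis et al. [1]. To our recollection, the constant $\frac9{10}$ also arises in [9] in an analysis of it without selling. We do not use that analysis.
- When the repartition fails, the two agents agree on which side of every split is acceptable. This appears as Lemma 2 in Li, Zhang and He [11].
- Our normalization of MMS partitions, and the move that cancels one sale by making a more expensive one, come from [6]. The move is the main step of their Cut & Give protocol.

## 3 Overview of Proofs

### 3.1 A $\frac9{10}$-MMS Gap for $n=3$, and Gaps for $n\le6$

**Proof of Theorem 1.** There are $n$ goods of type $B$, $n$ goods of type $C$, and a house $h$. One agent is the *collector*, and the others are *ordinary*.

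| | $B$ | $C$ | $h$ |
|---|---|---|---|
| Collector | 30 | 20 | $H$ |
| Ordinary agent | 6 | 3 | 3 |
| Price | 0 | 0 | 3 |

An ordinary agent can sell the house and form $n$ bundles, each with one $B$, one $C$ and $3/n$ in money. So her MMS is at least $9+3/n$. The collector's MMS is at least $60$, by the following choices of $H$ and partitions.

| $n$ | $H$ | Partition |
|---|---|---|
| 3 | 30 | $BB,\ CCC,\ Bh$ |
| 4 | 40 | $BB,\ BB,\ CCC,\ Ch$ |
| 5 | 60 | $BB,\ BB,\ BCC,\ CCC,\ h$ |
| 6 | 60 | $BB,\ BB,\ BB,\ CCC,\ CCC,\ h$ |

Suppose that every agent gets more than $\frac{3n}{3n+1}$ of her MMS. Then each ordinary agent gets more than $9$, and the collector gets more than $54$. There is at most $3$ in money and the collector's values are multiples of $10$, so her goods are worth at least $60$ to her. We may assume that all goods of price $0$ are allocated.

Suppose first that the collector holds the house. Then there is no money, so each ordinary agent needs at least $12$. For $n=3,4,5,6$, the goods that the collector leaves have ordinary value at most $21,33,45,54$, respectively. In each case this is less than $12(n-1)$.

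Suppose now that she does not hold the house. The total ordinary value is $9n+3$, and she must leave more than $9(n-1)$. Hence her goods have ordinary value at most $9$. The only such set that she values at $60$ or more is $CCC$. This leaves ordinary value $9n-6$, including all $n$ goods of type $B$. Some ordinary agent gets two of them. The other $n-2$ ordinary agents share at most $9(n-2)$, a contradiction. ∎

### 3.2 $\frac9{10}$-MMS Allocations for $n=3$

We outline the proof of Theorem 2. The full proof is in Appendix A. Measure each agent's utility so that her MMS is $10$ and her total value is $30$.

One agent, the divider, offers three bundles that she values at $9$ or more. The difficulty is that she may need to sell a good $d$ that the others value highly. We choose her so that she sells only one good, and so that every agent hurt by this sale was planning a sale at least as expensive. Such an agent can use her own sale to buy back $d$. We arrange that these claims do not conflict, so each of the two other agents still sees a total value of $30$.

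Suppose that the two other agents cannot be satisfied. Then both reject the same two bundles. Removing either bundle leaves a remainder in which every subset is worth less than $9$ or more than $12$. This is very restrictive. Either there are exactly four large goods, or the large goods behave like seven equal units, some of them joined in pairs.

Neither structure fits into three bundles of value $10$. So each agent's MMS partition must sell a large good. We sell such a good and use the money to complete the other agent's bundle. When the same money must also buy back $d$, we show that more than $2$ remains. This suffices except in one configuration, which we treat directly.

### 3.3 An $\frac{11}{12}$-MMS Gap under SEF1 for General $n$

The first eight goods below play the role of the example in [9], and we claim no novelty for them. The point is that SEF1 lets us add agents and goods without removing the obstruction.

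**Proof of Proposition 3.** Agents $3,\dots,n$ value every good at $0$. Let $K=n/\epsilon$. The remaining values and the prices are as follows.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ | $g_6$ | $g_7$ | $g_8$ | each of $n-3$ extra goods |
|---|---|---|---|---|---|---|---|---|---|
| $v_1/K$ | 10 | 6 | 6 | 4 | 4 | 4 | 1 | 1 | 12 |
| $v_2/K$ | 9 | 7 | 7 | 4 | 4 | 3 | 1 | 1 | 12 |
| $p$ | 3 | 2 | 2 | 1 | 1 | 1 | 0 | 0 | 4 |

Agents 1 and 2 have MMS at least $12K$. Each puts every extra good in a bundle of its own. Agent 1 adds $\{g_1,g_7,g_8\},\{g_2,g_3\},\{g_4,g_5,g_6\}$, and agent 2 adds $\{g_1,g_6\},\{g_2,g_4,g_7\},\{g_3,g_5,g_8\}$.

The total price is $4n-2<12\epsilon K$. So in an $(\frac{11}{12}+\epsilon)$-MMS allocation, each of these two agents holds goods worth at least $12K$. Let $x\le y$ be the prices of their two sets. A set of price at most $2$ is worth at most $10K$, so $x\ge3$.

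By SEF1, each of the agents $3,\dots,n$ holds goods and money of total market value at least $y$. Hence $x+(n-1)y\le4n-2$, which forces $x=y=3$.

Apart from $g_7$ and $g_8$, a set of price $3$ is either $\{g_1\}$, or one of $g_2,g_3$ with one of $g_4,g_5,g_6$, or $\{g_4,g_5,g_6\}$. To reach $12K$, agent 1 needs both of $g_7,g_8$ or all of $g_4,g_5,g_6$. Agent 2 needs at least one of $g_7,g_8$ and at least one of $g_4,g_5,g_6$. So their sets intersect, a contradiction. ∎

## 4 Discussion

The example of Theorem 1 weakens as $n$ grows, because the price of one house is spread over more bundles. We do not know whether some larger $n$ has an optimal ratio below $\frac9{10}$. Without selling, four agents are known to be harder than three [5, 11].

Our allocations carry no envy guarantee. For two agents, SEFX is compatible with the optimal MMS ratio [6]. Whether this holds for three agents remains open.

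## Appendix A. Full Proof of $\frac9{10}$-MMS Approximation

An agent can sell any good that she receives and keep the money, so we may replace $v_i$ by $\bar v_i$. If some $MMS_i$ is $0$, then all prices are $0$, because $MMS_i\ge p(M)/3$. In that case agent $i$ gets nothing and the other two use Cut & Choose. So assume that all MMS values are positive.

**Units.** The *unit* of agent $i$ is $MMS_i/10$. Whenever a statement about agent $i$ compares a value or an amount of money with a number, the number is in her units. A bundle is *acceptable* to her if it is worth at least $9$.

### A.1 Choosing the Divider

**Lemma 1.** *Each agent $i$ has an additive valuation $w_i$ with $p\le w_i\le\bar v_i$ and $w_i(M)=30$, for which the following holds. The set $M$ can be partitioned into three* bins*, each of $w_i$-value at most $10$, and a set $S_i$ of at most two* split goods*, on which $w_i=p$.*

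*Proof.* Take an MMS partition that uses all unsold goods and all the money. No bundle has market value above $10$. Otherwise, selling its goods and spreading the excess over all three bundles would increase the MMS. We can therefore lower the values of the unsold goods, never below their prices, until every bundle is worth exactly $10$. Set $w_i=p$ on the sold goods.

Arrange the sold goods as consecutive intervals whose lengths are their prices. Cut this line at two points, according to the money in the three bundles. Let $S_i$ consist of the goods that are cut in their interior. Each bin consists of the unsold goods of a bundle and the uncut goods in its piece of the line. ∎

From now on we use the valuations $w_i$. The *surplus* of $g$ for agent $i$ is $s_i(g)=w_i(g)-p(g)\ge0$. Agent $i$ is a *seller* if $M$ cannot be partitioned, without selling, into three sets acceptable to her.

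An *offer* sells one good $d$ and divides the other goods and the money $p(d)$ into three bundles $X_1,X_2,X_3$. Once one agent is designated as the *divider*, an offer is *admissible* if each other agent $j$ satisfies one of the following:

- $s_j(d)=0$.
- She is a seller and has a split good $d_j$ with $p(d_j)\ge p(d)$.

**Lemma 2.** *We may assume that some agent, as the divider, has an admissible offer whose three bundles are acceptable to her.*

*Proof.* If some agent is not a seller, let her divide, and let $d$ be a dummy good whose price and values are $0$.

Otherwise all agents are sellers, so every $S_i$ is nonempty. Let $d_i$ be a most expensive good in $S_i$. We claim that each agent $i$ satisfies one of the following:

- (i) She has an offer that sells $d_i$ and has three acceptable bundles.
- (ii) $S_i$ consists of two goods, each more expensive than every good outside $S_i$.

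For (i) it suffices to partition $M\setminus\{d_i\}$ into sets of values $z_1,z_2,z_3$ with $\sum_c\max\{z_c,9\}\le30$. If $|S_i|=1$, the bins do this. So let $S_i=\{d_i,d'\}$, and let the bins have values $y_1\le y_2\le y_3$. Add $d'$ to the first bin, whose value becomes $z=y_1+p(d')$.

If $z\le10$, then (i) holds. Otherwise $y_2+p(d_i)\ge z>10$, and since $i$ is a seller, $y_3<9$. So (i) also holds if $z\le12$. If $z>12$, then $y_3\le30-2z<6$ and $p(d')>6$, which gives (ii).

If some agents satisfy (i), let the divider be one of them with the smallest $p(d_i)$. Her offer is admissible, because for an agent $j$ who satisfies (ii), $d_j$ is a most expensive good in $M$.

If no agent satisfies (i), then $S_1=S_2=S_3$. Glue these two goods into one good $d$, which has zero surplus for everyone. Any agent can now divide, by filling her bins with the money $p(d)$. ∎

A *solution* for an offer is an allocation in which the divider gets exactly one of its three bundles, and the other two agents get acceptable bundles. It remains to show that every admissible offer has a solution. The divider's valuation plays no further role, and "agent" now means one of the other two.

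### A.2 Buying Back the Sold Good

Suppose that $d$ is sold, that $g$ is in some bundle, and that $p(g)\ge p(d)$. To *exchange* $g$ is to sell $g$ instead of $d$, and to put $d$ and the money $p(g)-p(d)$ in the place of $g$. For agent $j$, this changes the value of that bundle by $s_j(d)-s_j(g)$. The other bundles do not change.

Fix an admissible offer. If $s_j(d)>0$, call $d_j$ the *proxy* of agent $j$, and define
$$\ell_j=p(d_j)-p(d),\qquad u_j(d_j)=w_j(d)+\ell_j=w_j(d_j)+s_j(d).$$
On all other goods and on money, let $u_j=w_j$. If $s_j(d)=0$, then $j$ has no proxy and $u_j=w_j$. In both cases,
$$u_j(X_1)+u_j(X_2)+u_j(X_3)=30.$$

An admissible offer is *normal* if it has the following three properties.

- **(N1)** A proxy of one agent has positive surplus for the other. In particular, it is not a split good of the other.
- **(N2)** If both agents have proxies, then one proxy, denoted $e$, costs no more than the other and lies in $X_1$ or $X_2$. Moreover, $s_k(e)>s_k(d)$, where $k$ is the owner of the other proxy.
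- **(N3)** Some agent $j$ has $u_j(X_3)\ge9$.

If there are fewer than two proxies, all conditions on $e$ below are void.

**Lemma 3.** *If every normal offer has a solution that gives the divider $X_1$ or $X_2$, then every admissible offer has a solution.*

*Proof.* Exchanging $g$ turns an offer into a new offer that sells $g$. A solution for the new offer yields one for the old offer in two situations.

- (a) The divider gets a bundle that the exchange did not change.
- (b) Both agents have $s_j(g)\le s_j(d)$.

For (b), suppose that the divider gets the changed bundle. Give her $g$, and take back $d$ and the price difference. If an agent held $g$, she gets these in its place and does not lose. If $g$ was sold, sell $d$ instead.

If a proxy has zero surplus for both agents, exchange it. Situation (b) applies, and the new offer has no proxies. So we may assume (N1). If there is at most one proxy, number the bundles so that (N3) holds.

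Otherwise, let $e$ be a proxy of smaller price, with owner $j$, and let $k$ be the other agent. Number the bundles so that $u_j(X_3)\ge9$. If (N2) fails, exchange $e$. Now $j$ has no proxy, and her $u_j$-values for the bundles are unchanged. Agent $k$ keeps her proxy. So the new offer is normal. A solution that gives the divider one of its first two bundles transfers back, by (a) if $e\in X_3$ and by (b) if $s_k(e)\le s_k(d)$. ∎

Fix a normal offer. For $r=1,2$, call $R_r=X_r\cup X_3$ a *remainder*, and let $P_r$ denote the money in $X_r$. A *part* of a remainder consists of some of its goods and some of its money. We write $R-g$ for $R$ without the good $g$. Whenever the agents divide a remainder, the divider gets the bundle outside it.

**Lemma 4.** *Divide a remainder between the two agents, and let $B_j$ be the part of agent $j$. Let each agent who holds her own proxy exchange it, the owner of $e$ first. Then each agent $j$ has $w_j$-value at least $u_j(B_j)$. If $j$ holds her proxy and the other agent does not hold $e$, then the money of $j$ increases by $\ell_j$.*

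*Proof.* The first agent $j$ to exchange gets $d$ and the money $\ell_j$, which together are worth $u_j(d_j)$. If a second agent $k$ exchanges, the sold good at that point is $e$. In place of $d_k$ she gets value $p(d_k)+s_k(e)$, which exceeds $u_k(d_k)$ by (N2). ∎

For the rest of the proof, **assume that no solution gives the divider $X_1$ or $X_2$.** Values are under $u_j$ unless stated otherwise. Name the agents $a$ and $b$ so that $MMS_a\le MMS_b$. Thus one unit of money for $b$ is at least one unit for $a$.

### A.3 The Structure of the Remainders

By (N3), one agent accepts $X_3$. By Lemma 4, the other rejects $X_1$ and $X_2$. She therefore accepts $X_3$, so the first agent also rejects $X_1$ and $X_2$. Hence each remainder is worth more than $21$ to each agent.

**Lemma 5.** *Every part of a remainder is either* light *(worth less than $9$ to both agents) or* heavy *(worth more than $12$ to both). Of two complementary parts, exactly one is heavy. Every single good is light.*

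*Proof.* Suppose that one agent accepts a part $B$. By Lemma 4, the other values its complement below $9$, and so values $B$ above $12$. Reversing the roles shows that $B$ is heavy and its complement is light. Each agent accepts at least one of two complementary parts, so the first two claims follow.

A heavy good $g$ of a remainder $R$ lies in no bin, so it is a split good of both agents. By (N1) it is not a proxy, so selling it changes no values. Add to $R-g$ enough of the money $p(g)$ to make it worth exactly $9$ to $a$. Then $a$ accepts both this bundle and the remaining money, and $b$ accepts at least one of them. With Lemma 4 this gives a solution, a contradiction. ∎

Call a good $g\ne d$ *large* if $u_b(g)>3$. The other goods in the offer, and its money, are *dust*. Adding dust to a light part, at most $3$ units of $b$ at a time, never makes it heavy. So whether a part is light depends only on its large goods.

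Within a remainder, one large good is light and any three are heavy. Hence a remainder has three, four or five large goods.

- With three, every pair is heavy.
- With five, every pair is light.
- With four, order them so that $u_b(g_1)\ge\dots\ge u_b(g_4)$. If $\{g_1,g_4\}$ were light, then $\{g_2,g_3\}$ would be heavy. This would give $u_b(g_1)>6$ and $u_b(g_1)+u_b(g_4)>9$, a contradiction. So the heavy pairs are exactly those containing $g_1$. We call $g_1$ the *center*.

In all three cases the following holds.

> **(F)** For every large good $g$ of a remainder $R$, the part $R-g$ splits into two light parts.

In particular, every large good also has $u_a(g)>21-18=3$.

The bundle $X_3$ is heavy. Let $g\in X_3$ be large. If $X_1\cup\{g\}$ were light, then (F) applied to $R_2$ would cover the whole offer by three light parts, although it is worth $30$. So $X_1\cup\{g\}$ is heavy and $X_3-g$ is light. This leaves two possibilities.

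1. $X_3$ has three large goods, and every pair of them is light. For each $r\in\{1,2\}$, the bundle $X_r$ has either two large goods, or one that is the center of $R_r$.
2. $X_3$ has two large goods, and each of $X_1,X_2$ has one or two. If $X_r$ has two, the center of $R_r$ is the large good of $X_3$ that $b$ values more.

The *four-good case* is the case in which $X_1,X_2,X_3$ have $1,1,2$ large goods. All other cases form the *seven-unit case*.

In the seven-unit case, call a large good a *double* if it is a center, or if it is the only large good of $X_1$ or of $X_2$. The other large goods are *singles*. Give doubles size $2$ and singles size $1$. By the descriptions above, $X_1,X_2,X_3$ have sizes $2,2,3$, and a part of a remainder is light exactly when its size is at most $2$.

**Lemma 6.** *The following hold for both agents.*

- *(a) In the four-good case, any two large goods are together worth more than $12$.*
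- *(b) In the seven-unit case, any set of large goods of size at least $3$ is worth more than $12$, with one possible exception. In the exception, the only double lies in $X_3$, and the set consists of one single from each bundle.*
- *(c) In the seven-unit case, any set of large goods of size at least $3$ within a remainder has a light subset worth more than $7$.*

*Proof.* Let $Z$ be a set as in (a) or (b). Suppose that the large goods outside $Z$ can be divided into light sets $L_1\subseteq R_1$ and $L_2\subseteq R_2$. We can distribute all the dust between these sets and keep them light. Then $Z$ is worth more than $30-18=12$.

In (a), the two goods outside $Z$ can be assigned to different remainders. In (b), the goods outside $Z$ have total size at most $4$. Put those of $X_r$ in $L_r$, and then distribute those of $X_3$, a double first, keeping both sizes at most $2$. This fails only if a double of $X_3$ must be placed when $L_1$ and $L_2$ each hold one single. That is the stated exception.

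For (c), if the set has three singles, then they are heavy, and the best two are worth more than $8$. Otherwise it contains a double $D$. Some bundle contains two singles $x,y$, which are together worth less than $9$. By (b), each of $\{D,x\}$ and $\{D,y\}$ is worth more than $12$. So $D$ is worth more than $7.5$. ∎

### A.4 Each Agent Sells a Large Good

**Lemma 7.** *Each agent $j$ has a large split good. If her proxy is the only one, then $\ell_j+P_r>2$ for $r=1,2$, and in the four-good case $\ell_j>2$.*

*Proof.* Suppose that no split good of $j$ is large, except possibly her proxy. Let $\ell=\ell_j$ if she has a large proxy, and $\ell=0$ otherwise.

Group the large goods by her bins, placing a large proxy in the bin of $d$. (If she has a proxy, then $s_j(d)>0$, so $d$ does lie in a bin.) Each group is worth at most $10$, except that the group with the proxy is worth at most $10+\ell$.

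Some group has at least two goods in the four-good case, or size at least $3$ in the seven-unit case. If it is worth more than $12$, then $\ell>2$ and all claims follow.

Otherwise we may assume that every group is worth at most $12$. By Lemma 6, we are in the exception of (b). One group $Z_1$ consists of three singles, the double is alone in its group, and the last group $Z_2$ consists of the other two singles.

Fix $r\in\{1,2\}$, and let $t$ be the value of the dust in $X_r$. The best two of the three singles of $R_r$ are worth more than $8$, and they stay light with this dust added. So $t<1$. The double together with the dust of the other remainder is light, so
$$u_j(Z_1)+u_j(Z_2)+t>21.$$
The left side is less than $21+\ell$, so $\ell>0$. Thus $j$ has a large proxy, and by admissibility she is a seller.

Suppose that $\ell+P_r\le2$. If the proxy lies in $Z_1$ or $Z_2$, replace it there by $d$. Both sets now have $w_j$-value at most $10$. Let $E$ be the set of goods in the dust of $X_r$. Then $w_j(E)<1$ and
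$$w_j(Z_1)+w_j(Z_2)+w_j(E)>21-\ell-P_r\ge19.$$
The more valuable of $Z_1,Z_2$ has $w_j$-value above $9$. So does the other together with $E$. These two sets total less than $21$, so the rest of $M$ also has $w_j$-value above $9$. This contradicts $j$ being a seller. ∎

### A.5 Completing the Allocation

**Step 1: the only large split good of $b$ is her proxy.** Suppose that $b$ has a large split good $g$ that is not her proxy. Then $p(g)=u_b(g)>3$. Take a remainder $R$ containing $g$. The part $R-g$ is heavy, so by (F) it contains a light part $L$ with $u_a(L)>6$.

Give $L$ to $a$ and its heavy complement to $b$, and apply Lemma 4. Agent $b$ still holds $g$. She sells it at no loss and passes $3$ of her units to $a$. This is a solution, a contradiction.

By Lemma 7, the proxy $d_b$ therefore exists and is large, and $\ell_b+P_r>2$ for $r=1,2$.

**Step 2: the seven-unit case.** In either case, choose a remainder $R=R_r$ containing $d_b$, and a set $Z\subseteq R$, as follows.

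- If $d_b\notin X_3$, let $Z$ consist of the large goods of $X_3$.
- If $d_b\in X_3$, choose $R$ so that it does not contain $e$, which is possible by (N2). Let $Z$ consist of the large goods of $R-d_b$.

In both situations $Z$ contains neither $d_b$ nor $e$.

Let $L\subseteq Z$ be light. Give $L$ to $a$ and the rest of $R$ to $b$. By Lemma 4, agent $b$ has value above $12$ and holds at least $\ell_b+P_r$ in money. She can pass $\tau=\min\{3,\ell_b+P_r\}>2$ of her units to $a$. Since this is not a solution,
$$u_a(L)<9-\tau<7\qquad\text{for every light }L\subseteq Z.\tag{1}$$
In the seven-unit case $Z$ has size at least $3$, so (1) contradicts Lemma 6(c).

**Step 3: the four-good case.** Here $Z=\{g_1,g_2\}$. Let $g_3$ be the large good of the bundle $X$ outside $R$. By Lemma 6(a) and (1),
$$5<u_a(g_1)<7,\qquad 5<u_a(g_2)<7.$$
One of these values exceeds $6$, so (1) gives $\tau<3$. With Lemma 7, we get $2<\ell_b<3$.

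For every large good $x\ne d_b$, Lemma 6(a) now gives
$$w_b(d)+w_b(x)=u_b(d_b)+u_b(x)-\ell_b>9.$$

*We first try to give $d$ to $b$.* Suppose that a remainder $R'$ contains a split good $y$ of $a$ with $p(y)\ge p(d)$, and a large good $x\notin\{y,d_b\}$. Sell $y$ instead of $d$, give $\{d,x\}$ to $b$, and give $a$ everything else except the divider's bundle. Agent $b$ is satisfied, and $a$ has $w_a$-value
$$w_a(R'-x)-p(d)\ \ge\ u_a(R'-x)-w_a(d).$$
Since this is not a solution,
$$w_a(d)>u_a(R'-x)-9.\tag{2}$$

This has two consequences.

First, $w_a(d)>3$. To see this, let $y$ be a large split good of $a$, which exists by Lemma 7. If $p(y)\ge p(d)$, take any remainder $R'$ containing $y$. It has three large goods, so a suitable $x$ exists. The part $R'-x$ is heavy, so (2) gives the claim. If $p(y)<p(d)$, then $y$ is not her proxy, and $w_a(d)\ge p(d)>p(y)=u_a(y)>3$.

Second, neither $g_1$ nor $g_2$ is the proxy of $a$. Suppose that $g_2$ is. Since $g_2\ne e$, we have $e=d_b$. So $\ell_a\ge\ell_b$ as amounts of money, and $w_a(d)=u_a(g_2)-\ell_a<5$. But (2) with $y=g_2$ and $x=g_1$ gives $w_a(d)>21-7-9=5$, a contradiction.

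Together these show that
$$w_a(d)+w_a(x)>8\qquad\text{for both }x\in\{g_1,g_2\}.\tag{3}$$

*We now give $d$ to $a$.* By Step 1, the goods $g_1,g_2,g_3$ lie in bins of $b$. By Lemma 6(a), they lie in three different bins. So one of them shares a bin with $d$. We claim that some $x\in\{g_1,g_2\}$ satisfies
$$u_b(R-x)-w_b(d)>11.\tag{4}$$

If $d$ shares a bin with $g_1$ or $g_2$, let $x$ be that good. The left side of (4) then exceeds $21-10$.

If $d$ shares a bin with $g_3$, choose $x\in\{g_1,g_2\}\cap X_3$. Then $x$ together with the dust of $X$ is a light part $L$ of the other remainder. The left side of (4) equals
$$30-\bigl(w_b(g_3)+w_b(d)\bigr)-u_b(L)>30-10-9=11.$$

For this $x$, sell $d_b$ instead of $d$. Give $\{d,x\}$ to $a$, give $X$ to the divider, and give everything else to $b$. The $w_b$-value of her bundle is the left side of (4), and it includes at least $\ell_b>2$ in money. She passes one of her units to $a$. By (3) and (4), both bundles are acceptable.

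This contradicts the assumption made at the end of A.2. By Lemmas 2 and 3, Theorem 2 follows. ∎
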